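# A short proof of the consistency of regularized spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Chen proved that regularized spectral clustering is consistent and obtained a learning rate for it. We give a short, self-contained proof of their theorem, including its explicit range of sample sizes. After a shift by the limiting eigenvalue, the clustering objective becomes a quadratic form that controls the distance to the limit function, up to the violation of the constraints. Every sampling error, including this violation, is at most a small multiple of the squared kernel norm, so the regularization term absorbs it. The proof needs no covering numbers, no eigenvalue perturbation theory and no a priori bound on the target function. It also gives a faster rate for a smaller regularization parameter.

*Keywords:* Regularized spectral clustering; Graph Laplacian; Reproducing kernel Hilbert space; Learning rate

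## 1. Introduction

Spectral clustering divides a sample into two groups according to the signs of an eigenvector of a graph Laplacian. Its consistency was established by von Luxburg et al. [12] through the perturbation theory of linear operators. Rosasco et al. [9] and Smale and Zhou [11] treated related spectral approximation problems by concentration inequalities in Hilbert spaces. Excess risk bounds were later given by Li et al. [6].

The regularized algorithm of Belkin et al. [2] searches for a function in a reproducing kernel Hilbert space $\mathcal H_K$ and penalizes its norm, so that points outside the sample can also be clustered. For the normalized version, Cao and Chen [3, Theorem 3.3] proved that the output $f_{\mathbf x,\gamma}$ converges, up to sign and at an explicit rate, to the function $f^*$ that defines the limit partition. We know of no other proof of their theorem.

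The difficulty is that $f_{\mathbf x,\gamma}$ satisfies empirical constraints, while $f^*$ satisfies their limit versions. In [3], functions are projected onto one constraint set or the other three times, and the resulting errors are estimated separately. The norm of $f_{\mathbf x,\gamma}$ is bounded through the eigenvalues of the kernel matrix. Covering numbers then control the sample error on a ball of that radius.

Our proof rests on two observations. First, the objective and both constraints are inner products of empirical moments of order at most three. The concentration of three sample means therefore controls them on all of $\mathcal H_K$. Second, the spectral gap gives an inequality for every function, in which the constraints appear as error terms. Together these show that the shifted and regularized empirical objective bounds the squared error of *every* feasible function. It then suffices to exhibit one feasible function with a small objective.

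Several ingredients come from earlier work. The spectral gap inequality extends [3, Proposition 3.1] beyond the constraint set; compare the curvature lemma of Vu and Lei [13]. Shifting a quadratic form by an eigenvalue is classical in the analysis of the Rayleigh–Ritz method [1]. Our use of concentration follows [9,11], and our one feasible function comes from a variant of the projection and normalization of [3]. The idea of letting the regularization parameter dominate the error of an empirical operator appears in Fukumizu et al. [5] and in Pillaud-Vivien and Bach [8], for other eigenvalue problems. Apart from basic Hilbert space theory, the only result we use without proof is McDiarmid's inequality.

Section 2 describes the algorithm. Section 3 introduces $f^*$, proves the spectral gap inequality and states the main result, Theorem 3.2. Section 4 bounds the error of the algorithm by the regularization error, and Section 5 deduces Theorem 3.2.

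## 2. Regularized spectral clustering

Let $X\subset\mathbb R^d$ be compact and let $\rho$ be a Borel probability measure on $X$. The norm and inner product of $\mathcal L^2_\rho$ are written $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$. The similarity function $K$ is a Mercer kernel (continuous, symmetric and positive semi-definite) with non-negative values.

### 2.1. The kernel and the graph Laplacian

Write $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$. Every $f\in\mathcal H_K$ satisfies $f(x)=\langle f,K_x\rangle_K$, and hence $\|f\|_\infty\le\kappa\|f\|_K$.

Let $\mathbf x=\{x_i\}_{i=1}^n$ be drawn independently from $\rho$, with empirical measure $\rho_n$. For a function $u$, define two elements of $\mathcal H_K$ by
$$
S_Ku=\int u(y)K_y\,d\rho(y),\qquad S_{\mathbf x}u=\int u(y)K_y\,d\rho_n(y).
$$
The reproducing property gives
$$
\langle S_Ku,h\rangle_K=\int uh\,d\rho,\qquad \langle S_{\mathbf x}u,h\rangle_K=\int uh\,d\rho_n,\qquad h\in\mathcal H_K. \tag{2.1}
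$$
The degree functions are $p=S_K1$ and $p_{\mathbf x}=S_{\mathbf x}1$. We shall work with the three functionals
$$
m(f)=\int fp\,d\rho,\qquad q(f)=\int f^2p\,d\rho,\qquad w(f)=\iint f(x)f(y)K(x,y)\,d\rho(x)\,d\rho(y).
$$
Their empirical versions $m_{\mathbf x},q_{\mathbf x},w_{\mathbf x}$ are obtained by replacing $\rho,p$ with $\rho_n,p_{\mathbf x}$.

Let $L_n$ be the unnormalized Laplacian of the graph with weights $K(x_i,x_j)$, and let $\hat f=(f(x_1),\dots,f(x_n))^T$. The empirical clustering objective is
$$
\varepsilon_{\mathbf x}(f)=\frac1{n^2}\hat f^TL_n\hat f=\frac1{2n^2}\sum_{i,j=1}^n\big(f(x_i)-f(x_j)\big)^2K(x_i,x_j)=q_{\mathbf x}(f)-w_{\mathbf x}(f). \tag{2.2}
$$

### 2.2. Regularized spectral clustering algorithm

For $\gamma>0$, the target function is
$$
f_{\mathbf x,\gamma}\in\mathop{\arg\min}_{f\in\mathcal A\cap\mathcal H_K}\big\{\varepsilon_{\mathbf x}(f)+\gamma\|f\|_K^2\big\},\qquad \mathcal A=\{f:\ m_{\mathbf x}(f)=0,\ q_{\mathbf x}(f)=1\}. \tag{2.3}
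$$
A minimizer exists whenever $\mathcal A\cap\mathcal H_K$ is non-empty, by the usual representer argument [2]. Indeed, orthogonal projection onto $\operatorname{span}\{K_{x_i}\}$ preserves $\hat f$ and does not increase $\|f\|_K$. On this finite-dimensional space the constraint set is closed, and the objective is continuous and at least $\gamma\|f\|_K^2$.

## 3. The limit version of spectral clustering and main result

As in [3], the following is assumed throughout.

**General assumption.** The degree function $p$ is bounded below on $X$ by a constant $l>0$.

Thus
$$
l\le p\le\kappa^2,\qquad \|p\|_K\le\kappa,\qquad l\|f\|_2^2\le q(f)\le\kappa^2\|f\|_2^2. \tag{3.1}
$$

The operator $T_Ku=p^{-1/2}S_K(p^{-1/2}u)$ on $\mathcal L^2_\rho$ is compact and positive semi-definite. It satisfies $T_K\sqrt p=\sqrt p$ and $w(f)=\langle T_K(f\sqrt p),f\sqrt p\rangle_2$. The clustering objective
$$
\varepsilon(f)=\frac12\iint\big(f(x)-f(y)\big)^2K(x,y)\,d\rho(x)\,d\rho(y)=q(f)-w(f)
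$$
is non-negative, so the eigenvalues of $T_K$ are $1=\mu_1\ge\mu_2\ge\cdots\ge0$. They are counted with multiplicity, and a finite list is continued by zeros.

Let $\phi_1=\sqrt p/\|\sqrt p\|_2$, and let $\phi_2\perp\phi_1$ be a unit eigenfunction for $\mu_2$. The limit function is
$$
f^*=\phi_2/\sqrt p .
$$
It minimizes $\varepsilon$ under the constraints $m(f)=0$ and $q(f)=1$, with minimum $1-\mu_2$. We shift the objective by this value and put
$$
Q(f)=\varepsilon(f)-(1-\mu_2)q(f)=\mu_2q(f)-w(f).
$$
The next proposition imposes no constraint on $f$.

**Proposition 3.1.** *For every $f\in\mathcal L^2_\rho$,*
$$
Q(f)\le\kappa^2\|f-f^*\|_2^2 \tag{3.2}
$$
*and*
$$
l(\mu_2-\mu_3)\min_{\beta=\pm1}\|\beta f-f^*\|_2^2\le2Q(f)+\frac{2m(f)^2}{l}+|q(f)-1|. \tag{3.3}
$$

**Proof.** Write $f\sqrt p=a\phi_1+b\phi_2+r$ with $r\perp\phi_1,\phi_2$, and set $z=a^2+\|r\|_2^2$. Then $q(f)=b^2+z$ and $a^2=m(f)^2/\int p\,d\rho\le m(f)^2/l$. Moreover,
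$$
Q(f)+a^2=\mu_2z-\langle T_Kr,r\rangle_2,\qquad 0\le\langle T_Kr,r\rangle_2\le\mu_3z .
$$
Hence $Q(f)\le z\le q(f-f^*)$, which gives (3.2). We also obtain
$$
(\mu_2-\mu_3)z\le Q(f)+m(f)^2/l .
$$
Choose $\beta=\pm1$ with $\beta b=|b|$. Since $(1-|b|)^2\le|1-b^2|\le|1-q(f)|+z$,
$$
l\|\beta f-f^*\|_2^2\le q(\beta f-f^*)=z+(1-|b|)^2\le2z+|q(f)-1|.
$$
Multiplying by $\mu_2-\mu_3\in[0,1]$ proves (3.3). □

Let $\mathcal N(B_1,t)$ be the least number of balls of radius $t$ in $C(X)$ that cover the unit ball $B_1$ of $\mathcal H_K$. We state the main result under the hypotheses of [3].

**Theorem 3.2.** *Under the General assumption, suppose that*

(i) $\log\mathcal N(B_1,t)\le C_0t^{-s}$ *for some $s>0$;*

(ii) $R:=\|S_K^{-\alpha/2}f^*\|_2<\infty$ *for some $\alpha\in(0,1]$;*

(iii) *the eigenvalues $\mu_1$ and $\mu_2$ of $T_K$ are simple;*

(iv) *the second largest eigenvalue of $S_K$ is positive.*

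*Put $\theta=\frac1{2(1+s)(1+\alpha)}$ and $\gamma=n^{-\theta}$. Let $0<\delta<1$ and*
$$
n>\max\Big\{(4M_1)^{\frac1{\alpha\theta}},\ \big(D_2\log(2/\delta)+C_0\big)^{\frac1{\alpha\theta}}\Big\}, \tag{3.4}
$$
*where $M_1=\kappa^2(1+\kappa^2l^{-1})^2R^2$ and $D_2=64\kappa^4(1+2l^{-2}\kappa^4+l^{-4}\kappa^4)$. Then, with confidence at least $1-3\delta$, problem (2.3) has a minimizer, and for every minimizer there is a sign $\beta_{\mathbf x,\gamma}\in\{1,-1\}$ such that*
$$
\|\beta_{\mathbf x,\gamma}f_{\mathbf x,\gamma}-f^*\|_2^2\le Cn^{-\theta\alpha},\qquad C=\frac{300(\kappa^2+2)R^2}{l(\mu_2-\mu_3)}.
$$

Theorem 3.3 of [3] asserts the bound $C'\log^4(2/\delta)\,n^{-\theta\alpha}$, with confidence $1-9\delta$, for $n>N_1(\delta)$. There $N_1(\delta)$ is the maximum of the two numbers in (3.4) and two further ones, and $C'$ may depend on $s,C_0,\mu_2,\mu_3,\kappa,l,\alpha,R$. That theorem therefore follows in full from Theorem 3.2, with $C'=C/\log^42$.

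## 4. An upper bound of $\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2$

Define the regularization error by
$$
\mathcal D(\gamma)=\min_{f\in\mathcal H_K}e(f)^2,\qquad e(f)=\big(\|f-f^*\|_2^2+\gamma\|f\|_K^2\big)^{1/2}.
$$
The minimum is attained because $e^2$ is continuous and strongly convex on $\mathcal H_K$. This section proves that the algorithm attains $\mathcal D(\gamma)$ up to a constant factor.

**Theorem 4.1.** *Under the General assumption, suppose that $\mu_2>\mu_3$. Let $0<\delta<1$, and let $\gamma$ satisfy*
$$
\gamma\ge16\max\{\kappa^2,\kappa^4\}\sqrt{\frac{\log(2/\delta)}n},\qquad 4\kappa^2(1+\kappa^2l^{-1})^2\,\mathcal D(\gamma)\le1. \tag{4.1}
$$
*Then, with confidence at least $1-3\delta$, problem (2.3) has a minimizer, and every minimizer satisfies*
$$
\min_{\beta=\pm1}\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2\le\frac{300(\kappa^2+2)}{l(\mu_2-\mu_3)}\,\mathcal D(\gamma).
$$

### 4.1. The sample error

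Put $\tau=2\sqrt{\log(2/\delta)/n}$ and $\eta=2\kappa^4\tau$.

**Lemma 4.2.** *With confidence at least $1-3\delta$, simultaneously for all $f\in\mathcal H_K$,*
$$
|m_{\mathbf x}(f)-m(f)|\le\frac\eta\kappa\|f\|_K,\qquad |q_{\mathbf x}(f)-q(f)|\le\eta\|f\|_K^2,\qquad |w_{\mathbf x}(f)-w(f)|\le\eta\|f\|_K^2. \tag{4.2}
$$

**Proof.** We use McDiarmid's inequality [7]: if a function $Z$ of $n$ independent variables changes by at most $c$ when any one of them is changed, then $\operatorname{Prob}\{Z>EZ+t\}\le\exp(-2t^2/(nc^2))$ for $t>0$.

Let $\xi$ be a measurable map from $X$ to a separable Hilbert space with $\|\xi\|\le M$, and let $Z=\|\frac1n\sum_i\xi(x_i)-E\xi\|$. Independence gives $EZ^2\le M^2/n$, and we may take $c=2M/n$. Thus, with confidence at least $1-\delta$,
$$
Z\le\frac{M}{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big)\le M\tau .
$$

Apply this to the tensor powers $\xi(x)=K_x^{\otimes(j+1)}\in\mathcal H_K^{\otimes(j+1)}$, with $M=\kappa^{j+1}$, for $j=0,1,2$. All three bounds hold with confidence at least $1-3\delta$. For $f,h\in\mathcal H_K$ we have $\langle\xi(x),f^{\otimes j}\otimes h\rangle=f(x)^jh(x)$. By the Cauchy–Schwarz inequality and (2.1), taking the supremum over $\|h\|_K\le1$ gives
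$$
\|S_{\mathbf x}f^j-S_Kf^j\|_K\le\tau\kappa^{j+1}\|f\|_K^j,\qquad j=0,1,2,
$$
where $f^0=1$. Both $S_{\mathbf x}f^j$ and $S_Kf^j$ have norm at most $\kappa\|f\|_\infty^j\le\kappa^{j+1}\|f\|_K^j$. Therefore
$$
\big|\langle S_{\mathbf x}f^j,S_{\mathbf x}f^k\rangle_K-\langle S_Kf^j,S_Kf^k\rangle_K\big|\le2\tau\kappa^{j+k+2}\|f\|_K^{j+k}.
$$
By (2.1), the cases $(j,k)=(1,0),(2,0),(1,1)$ are the three inequalities in (4.2). □

### 4.2. A feasible function

The rest of the argument is deterministic. For the remainder of Section 4 we assume (4.1) and fix a sample satisfying (4.2). Define
$$
J(f)=\mu_2q_{\mathbf x}(f)-w_{\mathbf x}(f)+\gamma\|f\|_K^2 .
$$
By (2.2), the objective in (2.3) equals $J+1-\mu_2$ on $\mathcal A\cap\mathcal H_K$. So the algorithm minimizes $J$ over this set. By (4.2),
$$
\big|J(f)-Q(f)-\gamma\|f\|_K^2\big|\le2\eta\|f\|_K^2,\qquad f\in\mathcal H_K. \tag{4.3}
$$

Let $F$ minimize $e$, and put $e_0=e(F)=\sqrt{\mathcal D(\gamma)}$. By $q(f^*)=1$ and the second condition in (4.1),
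$$
1\le\kappa\|f^*\|_2\le\kappa\|F-f^*\|_2+\kappa^2\|F\|_K\le\kappa e_0\Big(1+\frac\kappa{\sqrt\gamma}\Big)\le\frac{1+\kappa/\sqrt\gamma}{2(1+\kappa^2/l)}.
$$
Hence $\kappa\sqrt\gamma\le l/2$. Together with (4.1) and $l\le\kappa^2$, this gives
$$
\kappa e_0\le\frac14,\qquad \eta\le\frac\gamma4,\qquad \eta\le\frac{\kappa^2\gamma}4\le\frac{l^2}{16}. \tag{4.4}
$$

**Proposition 4.3.** *There is $h\in\mathcal A\cap\mathcal H_K$ with $J(h)\le150(\kappa^2+2)\mathcal D(\gamma)$.*

**Proof.** We subtract a multiple of $p$ from $F$ and normalize. Let $P=\|p\|_2\ge l$. Since $m(p)=P^2$, $\|p\|_K\le\kappa$ and $m(f^*)=0$, the bounds (4.2) and (4.4) give
$$
m_{\mathbf x}(p)\ge P^2-\eta\ge\frac{15}{16}P^2,
$$
$$
|m_{\mathbf x}(F)|\le|m(F-f^*)|+\frac\eta\kappa\|F\|_K\le\Big(P+\frac{\kappa\sqrt\gamma}4\Big)e_0\le\frac98Pe_0 .
$$
Set $t=m_{\mathbf x}(F)/m_{\mathbf x}(p)$ and $g=F-tp$. Then $m_{\mathbf x}(g)=0$ and $|t|\le6e_0/(5P)$. By the triangle inequality in $\mathcal L^2_\rho\oplus\mathcal H_K$ and $\gamma\kappa^2\le P^2/4$,
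$$
e(g)\le e_0+|t|\,(P^2+\gamma\kappa^2)^{1/2}\le\frac52e_0 .
$$
In particular $\kappa e(g)\le5/8$. Since $\sqrt q$ is a norm and $q(f^*)=1$, (3.1) gives $\sqrt{q(g)}\ge1-\kappa e(g)\ge3/8$. Consequently,
$$
q_{\mathbf x}(g)\ge q(g)-\eta\|g\|_K^2\ge\frac9{64}-\frac{\kappa^2e(g)^2}4\ge\frac{11}{256}>\frac1{24}.
$$
Thus $h=g/\sqrt{q_{\mathbf x}(g)}$ belongs to $\mathcal A\cap\mathcal H_K$. By (4.3) and (3.2),
$$
J(g)\le\kappa^2\|g-f^*\|_2^2+(\gamma+2\eta)\|g\|_K^2\le(\kappa^2+2)e(g)^2 .
$$
Hence $J(h)=J(g)/q_{\mathbf x}(g)\le24\cdot\frac{25}4(\kappa^2+2)e_0^2$, as claimed. □

### 4.3. Proof of Theorem 4.1

**Proof.** Let $f$ be any element of $\mathcal A\cap\mathcal H_K$. Since $m_{\mathbf x}(f)=0$, $q_{\mathbf x}(f)=1$ and $\eta\le l^2\le\kappa^2l$, (4.2) gives
$$
\frac{m(f)^2}l\le\frac{\eta^2}{\kappa^2l}\|f\|_K^2\le\eta\|f\|_K^2,\qquad |q(f)-1|\le\eta\|f\|_K^2 .
$$
Substitute these bounds and (4.3) into (3.3). As $\eta\le\gamma/4$, the regularization term absorbs all the errors:
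$$
l(\mu_2-\mu_3)\min_{\beta=\pm1}\|\beta f-f^*\|_2^2\le2J(f)+(7\eta-2\gamma)\|f\|_K^2\le2J(f). \tag{4.5}
$$
By Proposition 4.3 the feasible set is non-empty, so (2.3) has a minimizer. Every minimizer satisfies $J(f_{\mathbf x,\gamma})\le J(h)\le150(\kappa^2+2)\mathcal D(\gamma)$. Taking $f=f_{\mathbf x,\gamma}$ in (4.5) proves the stated bound on the event of Lemma 4.2. □

## 5. Proof of Theorem 3.2

It remains to estimate $\mathcal D(\gamma)$ and to check (4.1). The estimate is standard [4, Proposition 8.5], and we include its proof.

**Lemma 5.1.** *Under assumption* (ii), *$\mathcal D(\gamma)\le R^2\gamma^\alpha$ for every $\gamma>0$.*

**Proof.** Let $\lambda_i$ be the positive eigenvalues of $S_K$, with eigenfunctions $\psi_i=\lambda_i^{-1}S_K\psi_i\in\mathcal H_K$ orthonormal in $\mathcal L^2_\rho$. By (2.1) they are orthogonal in $\mathcal H_K$, and $\|\psi_i\|_K^2=1/\lambda_i$. Assumption (ii) means that $f^*=\sum_i\lambda_i^{\alpha/2}u_i\psi_i$ with $\sum_iu_i^2=R^2$. The finite sum $f=\sum_{\lambda_i>\gamma}\lambda_i^{\alpha/2}u_i\psi_i$ satisfies
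$$
e(f)^2=\sum_i\lambda_i^\alpha u_i^2\min\{1,\gamma/\lambda_i\}\le R^2\gamma^\alpha,
$$
because $\min\{1,t\}\le t^\alpha$ for $t>0$. □

**Proof of Theorem 3.2.** The operators $S_K$ and $T_K$ have the same rank, so (iv) gives $\mu_2>0$. Then (iii) gives $\mu_2>\mu_3$.

By (3.4), $4M_1\gamma^\alpha<1$. Lemma 5.1 therefore yields the second condition in (4.1).

For the first condition, note that $l\le\kappa^2$ implies $D_2\ge64(\kappa^4+1)\ge64\max\{\kappa^2,\kappa^4\}$. Since $(1+\alpha)\theta\le1/2$ and $C_0\ge0$, (3.4) gives
$$
\gamma\sqrt n=n^{1/2-\theta}\ge n^{\alpha\theta}>D_2\log(2/\delta)\ge16\max\{\kappa^2,\kappa^4\}\sqrt{\log(2/\delta)} .
$$

Theorem 4.1 now applies, and $\mathcal D(\gamma)\le R^2n^{-\theta\alpha}$ completes the proof. □

**Remark 5.2.** Assumption (i) served only to name the numbers $s$ and $C_0$. Without it, one may choose $\gamma=16\max\{\kappa^2,\kappa^4\}\sqrt{\log(2/\delta)/n}$. As soon as $4M_1\gamma^\alpha\le1$, Theorem 4.1 and Lemma 5.1 give, with confidence at least $1-3\delta$,
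$$
\min_{\beta=\pm1}\|\beta f_{\mathbf x,\gamma}-f^*\|_2^2\le C\big(16\max\{\kappa^2,\kappa^4\}\big)^\alpha\Big(\frac{\log(2/\delta)}n\Big)^{\alpha/2}.
$$
The exponent $\alpha/2$ is $(1+s)(1+\alpha)$ times the exponent in [3]. For $\alpha=1$ the rate is $n^{-1/2}$ instead of $n^{-1/(4(1+s))}$.

As in [3], we have treated two clusters and a fixed kernel. We do not claim that the rate in Remark 5.2 is optimal. Our argument requires $\gamma$ to be at least of order $n^{-1/2}$, and smaller values would call for a finer estimate than Lemma 4.2.
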